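\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{The Probabilistic Profitable Tour Problem on a line:\\ a short proof by cost sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In routing problems with profits, the carrier chooses which customers to serve.
In the Probabilistic Profitable Tour Problem (PPTP), it must choose while knowing only the probability that each customer will place a request, and it aims to maximize expected revenue minus expected travel cost.
Angelelli, Mansini and Rizzi proved that, for $n$ customers on a line, the optimal value and the optimal sets can be described for all values of the unit travel cost in $O(n^3)$ time.
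We give a short proof of their theorem.
One induction divides the expected tour length among the customers so that it is optimal to select exactly those whose revenue pays for their share.
This gives a formula for the optimal value, characterizes all optimal sets, and yields the whole description in $O(n^2)$ time.
\end{abstract}

\section{Introduction}

Traveling salesman problems with profits combine the choice of a route with the choice of the customers on it (see the survey by Feillet et al.\ \cite{FDG05}).
In the Profitable Tour Problem, the objective is collected revenue minus travel cost.
The problem is NP-hard, but Angelelli et al.\ \cite{ABST14} solve it in linear time on a path.
In its probabilistic version, the PPTP, customers are selected first, and the vehicle then serves those selected customers who place a request.
A related model for the Orienteering Problem is studied in \cite{AAFV17}.

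Angelelli, Mansini and Rizzi \cite{AMR22} consider the PPTP on a line with the depot at one end.
Their main theorem states that the optimal value, as a function of the unit travel cost $c$, can be computed in $O(n^3)$ time, together with the optimal set on each of its linear pieces.
The proof goes through twelve propositions.
The expected length is shown to be monotone and submodular, so optimal sets are closed under union and intersection.
An analysis of the corner points then shows that the optimal sets are nested, which bounds the size of the upper envelopes built by a dynamic program.
The same authors later found an $O(n^2)$ algorithm for computing an optimal set on a tree \cite{AMR25}, so a quadratic bound for a single value of $c$ is already known.\footnote{Our account of the proof in \cite{AMR22} refers to the arXiv version. For its journal version and for \cite{AMR25}, we rely on the published abstracts.}

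In this paper we replace that chain of arguments by the construction of one number per customer, its \emph{rate}.
Adding a customer moves each old rate to the point of an interval that is nearest to the new rate.
Two identities show that this update is correct, and the optimal sets for every $c$ can be read from the final rates.
We use no submodularity, no lattice of optimal sets and no local analysis of corner points, and the resulting algorithm computes no envelopes.

This kind of certificate is classical.
The shares defined by our rates form the lexicographically optimal base of Fujishige \cite{F80}, a weighted form of the egalitarian allocation of Dutta and Ray \cite{DR89}.
Proposition~\ref{prop:value} is the easy part of the known link between that base and parametric optimization (see \cite{F09}).
The recursion \eqref{eq:rec}, and the idea of adding customers in order of distance, come from \cite{AMR22}.
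Our contribution is the explicit update of Proposition~\ref{prop:update}, which proves that the certificate exists and computes it at the same time.
None of the cited results is used in the proofs.

Section~\ref{sec:properties} defines the problem and constructs the rates.
Section~\ref{sec:cost} derives the optimal sets for every unit cost.
Section~\ref{sec:algorithm} contains the algorithm and the main theorem, and Section~\ref{sec:conclusions} concludes.

\section{Problem definition and main property}\label{sec:properties}

The depot is at the origin, and the customers $N=\{1,\dots,n\}$ are at positions $0<x_1\le\dots\le x_n$.
Customer $i$ offers a prize $p_i>0$ and places a request with probability $\pi_i\in(0,1]$, independently of the others.
Put $l_i=2x_i$ and $r_i=\pi_ip_i>0$.
If the set $S$ is selected, the vehicle drives to the farthest requesting customer of $S$ and back.
The expected revenue and the expected length are therefore
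\begin{equation}\label{eq:RL}
R(S)=\sum_{i\in S}r_i,\qquad
L(S)=\sum_{i\in S}l_i\pi_i\prod_{j\in S,\ j>i}(1-\pi_j).
\end{equation}
For a unit cost $c\ge0$, the expected profit is $G(S,c)=R(S)-cL(S)$.
Let $N^{(k)}=\{1,\dots,k\}$ and
\[
PPTP(N^{(k)},c)=\max_{S\subseteq N^{(k)}}G(S,c).
\]
A maximizer is an \emph{optimal set}.
As in \cite{AMR22}, the \emph{description} of this function of $c$ is the list of its linear pieces, each with its interval and its optimal set.

We need just one fact about $L$ besides $L(\emptyset)=0$.
Separating the last term of the sum in \eqref{eq:RL} gives
\begin{equation}\label{eq:rec}
L(S\cup\{k\})=(1-\pi_k)L(S)+\pi_kl_k\qquad\text{for } S\subseteq N^{(k-1)}.
\end{equation}

Let $a=(a_1,\dots,a_k)$ be a vector of positive \emph{rates}.
We regard $r_ia_i$ as the share of the length charged to customer $i$, and write
\[
a(S)=\sum_{i\in S}r_ia_i .
\]
A set $S\subseteq N^{(k)}$ is a \emph{lower set} of $a$ if $a_i<a_j$ for all $i\in S$ and $j\in N^{(k)}\setminus S$.
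In particular, $\emptyset$ and $N^{(k)}$ are lower sets.
We call $a$ a \emph{tariff} on $N^{(k)}$ if
\[
a(S)\le L(S)\ \text{ for all } S\subseteq N^{(k)},\ \text{ with equality for the lower sets of } a.
\]
The empty vector is a tariff on $N^{(0)}$, so the next proposition provides a tariff on every $N^{(k)}$.

\begin{proposition}\label{prop:update}
Let $a$ be a tariff on $N^{(k-1)}$ and let $q=1-\pi_k$. For $t\ge0$ define
\begin{equation}\label{eq:update}
b_k=t,\qquad b_i=\min\{a_i,\max\{qa_i,t\}\}\quad(i<k),
\end{equation}
so that $b_i$ is the point of $[qa_i,a_i]$ nearest to $t$.
There is a unique $t>0$ with $b(N^{(k)})=L(N^{(k)})$.
For this $t$, the vector $b$ is a tariff on $N^{(k)}$, and each of its lower sets has the form $S$ or $S\cup\{k\}$ with $S$ a lower set of $a$.
\end{proposition}

\begin{proof}
The total $b(N^{(k)})$ is continuous, strictly increasing and unbounded in $t$.
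At $t=0$ it equals $q\,a(N^{(k-1)})=qL(N^{(k-1)})$, which is less than $L(N^{(k)})$ by \eqref{eq:rec}.
Hence $t$ exists, is unique and is positive, and so all $b_i$ are positive.

Let $S\subseteq N^{(k-1)}$ and $T=N^{(k-1)}\setminus S$. We have
\begin{align}
L(S)-b(S)&=\bigl[L(S)-a(S)\bigr]+\sum_{i\in S}r_i(a_i-b_i),\label{eq:without}\\
L(S\cup\{k\})-b(S\cup\{k\})&=q\bigl[L(S)-a(S)\bigr]+\sum_{i\in T}r_i(b_i-qa_i).\label{eq:with}
\end{align}
The first identity is immediate. To get the second, subtract from \eqref{eq:rec} the equality
\[
b(S\cup\{k\})=L(N^{(k)})-b(T)=q\,a(S)+q\,a(T)+\pi_kl_k-b(T).
\]
Every term on the right of \eqref{eq:without} and \eqref{eq:with} is nonnegative, so $b$ satisfies all the required inequalities.

Suppose now that $S$ or $S\cup\{k\}$ is a lower set of $b$.
Then $b_i<b_j$ for all $i\in S$ and $j\in T$.
Since \eqref{eq:update} applies the same nondecreasing function to every old rate, also $a_i<a_j$.
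Thus $S$ is a lower set of $a$, and $L(S)-a(S)=0$.
If the lower set of $b$ is $S$, every $i\in S$ has $b_i<b_k=t$, hence $b_i=a_i$, and \eqref{eq:without} vanishes.
If it is $S\cup\{k\}$, every $i\in T$ has $b_i>b_k=t$, hence $b_i=qa_i$, and \eqref{eq:with} vanishes.
\end{proof}

\section{Dependence on the unit cost}\label{sec:cost}

A tariff does not depend on $c$, and it lets us decide on each customer separately.

\begin{proposition}\label{prop:value}
Let $a$ be a tariff on $N^{(k)}$ and let $c\ge0$. Then
\begin{equation}\label{eq:value}
PPTP(N^{(k)},c)=\sum_{i=1}^{k}r_i\max\{0,\,1-ca_i\}.
\end{equation}
The sets $S^-=\{i:ca_i<1\}$ and $S^+=\{i:ca_i\le1\}$ are optimal.
A set $S$ is optimal if and only if $S^-\subseteq S\subseteq S^+$ and $a(S)=L(S)$.
\end{proposition}

\begin{proof}
For every $S\subseteq N^{(k)}$,
\[
G(S,c)\le R(S)-c\,a(S)=\sum_{i\in S}r_i(1-ca_i)\le\sum_{i=1}^{k}r_i\max\{0,\,1-ca_i\}.
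\]
The last inequality is tight exactly when $S^-\subseteq S\subseteq S^+$.
For such a set, the first is tight exactly when $a(S)=L(S)$.
(If $c=0$, the only such set is $N^{(k)}$, and both conditions hold.)
The sets $S^-$ and $S^+$ are lower sets, so they attain the bound.
\end{proof}

Let $\alpha_1>\dots>\alpha_m$ be the distinct rates, where $m\le k$. Put
\begin{equation}\label{eq:description}
c_j=1/\alpha_j,\qquad S_j=\{i:a_i\le\alpha_j\}\qquad(j=1,\dots,m),
\end{equation}
and $c_0=0$, $c_{m+1}=\infty$, $S_{m+1}=\emptyset$.
The lower sets of $a$ are $N^{(k)}=S_1\supsetneq\dots\supsetneq S_{m+1}$.
The structure of the solution space found in \cite{AMR22} can now be read from Proposition~\ref{prop:value}:
\begin{enumerate}
\item The function $PPTP(N^{(k)},c)$ is convex and piecewise linear, and its corner points are exactly $c_1,\dots,c_m$. It decreases strictly up to $c_m$ and is zero from there on.
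\item For $c_{j-1}<c<c_j$, the only optimal set is $S_j$.
\item At a corner point $c_j$, both $S_j$ and $S_{j+1}$ are optimal, and every optimal set lies between them.
\end{enumerate}
Thus the numbers $c_j$ and the sets $S_j$ are the description of $PPTP(N^{(k)},c)$.

\section{Solution algorithm and running time}\label{sec:algorithm}

Algorithm~\ref{alg:tariff} applies Proposition~\ref{prop:update} once for each customer.

\begin{algorithm}[!htbp]
\caption{\textsc{Tariff}$(N)$}\label{alg:tariff}
\begin{algorithmic}[1]
\State $\Lambda\gets0$
\For{$k=1$ \textbf{to} $n$}
\State $q\gets1-\pi_k$;\quad $\Lambda\gets q\Lambda+\pi_kl_k$ \Comment{$\Lambda=L(N^{(k)})$}
\State find $t>0$ with $r_kt+\sum_{i<k}r_i\min\{a_i,\max\{qa_i,t\}\}=\Lambda$\label{line:solve}
\State $a_i\gets\min\{a_i,\max\{qa_i,t\}\}$ for all $i<k$;\quad $a_k\gets t$
\EndFor
\State \Return the description \eqref{eq:description}
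\end{algorithmic}
\end{algorithm}

For example, take positions $(2,3,4)$, prizes $(4,1,4)$ and all probabilities equal to $\frac12$.
The successive tariffs are $(1)$, $(1,4)$ and $(1,2,\frac32)$.
As $c$ grows, the optimal set is $\{1,2,3\}$, then $\{1,3\}$, then $\{1\}$, then $\emptyset$, and it changes at $c=\frac12,\frac23,1$.

The theorem of \cite{AMR22} is stated for a particular algorithm, \textsc{PPTPLine}, so we cover that algorithm too.
It starts from the list $D^{(0)}=[\emptyset]$.
At step $k$, its candidates are the sets $S$ and $S\cup\{k\}$ with $S\in D^{(k-1)}$.
It builds the upper envelope of their lines $c\mapsto G(S,c)$ on $[0,\infty)$ by inserting one line at a time, and keeps in $D^{(k)}$ the sets that define the pieces.
Running times count arithmetic operations and comparisons.

\begin{theorem}\label{thm:main}
Algorithm \textsc{Tariff} computes the description of $PPTP(N,c)$, for all $c\ge0$, in $O(n^2)$ time.
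Algorithm \textsc{PPTPLine} computes the same description in $O(n^3)$ time.
\end{theorem}

\begin{proof}
\textsc{Tariff} is correct by Propositions~\ref{prop:update} and~\ref{prop:value}.
To implement it, keep the customers sorted by rate.
The update preserves the order of the old customers, and inserting $k$ takes $O(k)$ time.
The left side of the equation in line~\ref{line:solve} is piecewise linear in $t$.
Its slope starts from $r_k$, gains $r_i$ at $qa_i$ and loses $r_i$ at $a_i$.
Merge the sorted lists $(qa_i)$ and $(a_i)$, and scan them from $t=0$, updating the value and the slope.
On the piece where the value reaches $\Lambda$, solve a linear equation for $t$.
Iteration $k$ thus takes $O(k)$ time, and writing out the at most $n+1$ sets $S_j$ takes $O(n^2)$.

For \textsc{PPTPLine}, we show by induction that $D^{(k)}$ consists of the lower sets of the $k$-th tariff.
This is clear for $k=0$.
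If it holds for $k-1$, then by Proposition~\ref{prop:update} all lower sets of the $k$-th tariff are candidates at step $k$.
By Section~\ref{sec:cost}, they are the unique optimal sets inside the pieces of $PPTP(N^{(k)},c)$.
So the envelope is this function, and exactly these sets are kept.
There are at most $2k$ candidates, and computing and inserting the line of each takes $O(k)$ time.
The total is $O(n^3)$.
\end{proof}

The rates have polynomial bit length when the data are rational.
Indeed, at every stage the equalities on lower sets give
\[
\alpha_j=\frac{L(S_j)-L(S_{j+1})}{R(S_j)-R(S_{j+1})}.
\]

\section{Conclusions}\label{sec:conclusions}

A single vector of rates solves the PPTP on a line for every unit cost.
The nesting of the optimal sets, the bound on the number of corner points and the running time all follow from the update \eqref{eq:update}.

The order $l_1\le\dots\le l_n$ served only to interpret \eqref{eq:RL} as a tour length.
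All three results hold for the function $L$ in \eqref{eq:RL} with arbitrary positive $l_i$, even though that function need not be monotone or submodular.
For instance, $l=(8,2,2)$ with all $\pi_i=\frac12$ gives $L(\{1\})=4$, $L(\{1,2\})=L(\{1,3\})=3$ and $L(\{1,2,3\})=\frac52$, which violates both properties.
We leave open whether a similar update describes the dependence on $c$ when the customers lie on a tree.

\end{document}
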